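# Sequential Change-point Detection for Binomial Time Series with Arbitrary Hidden Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A binomial time series can change because its $n$ individuals begin to react differently to the past of their group, or because an unobserved exogenous variable has moved. We ask whether the first kind of change can be monitored without false alarms from the second. For the Binomial AR($p$) model with logit link, we construct a monitoring scheme whose false alarm probability is at most $\alpha$, in finite samples, for every path of the unobserved variable.

Its power obeys a sharp law. Suppose the unobserved variable actually moves among $k$ unknown levels, in any order and as often as every step. If $n\ge 2k$, every change $\Delta$ in the autoregressive parameter is detected within $O(\log(m/\alpha)/|\Delta|^2)$ observations, where $m$ is the training length. If $n<2k$, there are changes that no scheme with the same guarantee detects with probability above $\alpha$.

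We also compute the cost of the guarantee. For the onset of weak first-order dependence, the best possible efficiency is $(u-\sin u\cos u)/\pi$, where $\tan u-u=(n-1)\pi$. It is $0$ for $n=1$ and $0.363$ for $n=2$, and it tends to $1/2$. For large groups we give a spectral formula for the optimal detection rate.

## 1 Introduction

A monitoring procedure is useful when its alarm tells us what to do next. Suppose that the number of infected regions, active customers or rising stocks in a group starts to behave differently. The members may now respond more strongly to one another, so that the new behavior sustains itself. They may also be following an outside influence that nobody has recorded. The two explanations call for different actions. Separating them is the problem of true and apparent contagion raised by Feller [2]. In time series it is the distinction between observation-driven and parameter-driven models [3].

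Liu and Andrews [1] develop sequential change-point detection for a Binomial AR(1) model. They assume that the exogenous variables are observed, i.i.d. and free of change points. Their procedure is designed to react to any change of the parameter vector, so a shift in an omitted variable also triggers it.

In this work, the log-odds contain an unobserved input $s_t$, and the null hypothesis puts no restriction on its path. There is one nuisance parameter for each observation, and only one trajectory is seen. For binary data this null hypothesis contains every distribution. We show that binomial data are different, and we answer two questions.

- **When is detection possible?** If the actual input has $k$ levels, then all changes in the autoregressive parameter are detectable if and only if $n\ge 2k$ (Theorems 3.1, 3.2 and 6.1). The levels and the switching times are unknown, and switches may occur in the training sample. The model of [1] is the case $k=1$, so two individuals suffice for it.
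- **What does it cost?** We evaluate the optimal delay constant for weak feedback at every group size (Theorem 7.1), and for feedback of fixed strength in large groups (Theorem 7.2). For weak first-order feedback and $n\ge2$, protection against every hidden input multiplies the delay by a factor between $2$ and $2.76$.

Section 2 reviews earlier work. Section 3 defines the model and settles identification. Section 4 describes the monitoring scheme, Section 5 gives its level, and Section 6 its power. Section 7 computes the cost of the hidden input, and Section 8 gives a closed-form detector for one common application. The proofs are in the Appendix.

## 2 Literature Review

Monitoring with a training sample and a controlled false alarm probability goes back to Chu et al. [4]. Kirch and Tadjuidje Kamgaing [5] treat general estimating functions, with binary autoregressions as an example, and [1] carries this approach to binomial series. Bastian and Kutta [6] obtain logarithmic delays in the same framework. Lai [7] gives information bounds on the delay for dependent data. First-order optimal procedures are given by Lee and Xie [8] for generalized linear models, and by Saha and Ramdas [9] when both the pre-change and post-change laws are unknown. These papers do not allow an unrestricted hidden term under the null hypothesis.

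A second line of work separates serial dependence from a moving background. Dunsmuir and He [10] give score tests for a latent process in binomial series. Gagliardini and Gouriéroux [11] study contagion together with a specified dynamic frailty. Wei et al. [12] bound the variation of the background, and Liu et al. [13] allow frequent mean shifts subject to a minimal segment length. Closest in spirit are Ver Steeg and Galstyan [14], who use polynomial inequalities to rule out static latent traits as an explanation of contagion in networks. To our knowledge, neither the threshold $n=2k$ nor the rates of Section 7 have been obtained before.

Several of our tools are known.

- A mixture of at most $n/2$ binomial laws lies on the boundary of the moment space [15]. Polynomial interpolation is used to compare mixing laws in [16]. The new difficulty is that an input may be correlated over time in order to imitate feedback.
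- The proof of Theorem 3.2 uses a decoupling of Hubbard–Stratonovich type.
- Raising an alarm once every candidate parameter has been rejected follows [9, 17].
- Lemma 6.1 and Theorem 6.2 adapt reverse information projections [18], blockwise divergences between convex sets [19], and Lai's change of measure [7]. We include them to give the rates of Section 7 their meaning as delays.
- Theorem 7.2 rests on the fact that feedback can push a spectrum below the counting noise. This effect is familiar in optics [20].

## 3 Binomial autoregressive model with a hidden input

Let $\Omega=\{0,\dots,n\}$ and $\sigma(z)=1/(1+e^{-z})$. For $z\in\overline{\mathbb R}=[-\infty,\infty]$ write
$$b(y;z)=\binom ny\sigma(z)^y(1-\sigma(z))^{n-y}.$$
We observe counts $X_t\in\Omega$ and covariates $W_t$ in a compact Euclidean set $\mathcal W$. Put $\mathbf X_t=(X_t,\dots,X_{t-p+1})^T$. The *environment* $\mathcal E$ consists of the initial state $\mathbf X_0$, all the covariates, and unobserved *inputs* $s_1,s_2,\ldots\in\overline{\mathbb R}$. The model is
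$$X_t\mid \mathcal E,X_1,\dots,X_{t-1}\ \sim\ \mathrm{Bin}\big(n,\ \sigma(s_t+\varphi^T\mathbf X_{t-1})\big).\tag{1}$$
We call $\varphi\in\mathbb R^p$ the *feedback*, and $|\varphi|$ denotes its maximum norm.

The environment may be deterministic or have any distribution. Conditioning on all of it in (1) expresses exogeneity: the input does not react to the counts. The model of [1] has $p=1$ and $s_t=a+\gamma^TW_t$. The input also covers trends, seasons, omitted variables, and common shocks that make the individuals dependent.

**Definition 1.** For $s\in\overline{\mathbb R}^L$, $\mathbf x\in\Omega^p$ and $y\in\Omega^L$, let
$$P^\varphi_s(y\mid\mathbf x)=\prod_{t=1}^L b(y_t;s_t+\varphi^T\mathbf y_{t-1}),$$
where $\mathbf y_t=(y_t,\dots,y_{t-p+1})^T$ and $\mathbf y_0=\mathbf x$. For a probability measure $\mu$ on $\overline{\mathbb R}^L$, put $M^\varphi_\mu=\int P_s^\varphi\,\mu(ds)$. The compact convex set of all laws $M_\mu^\varphi(\cdot\mid\mathbf x)$ is denoted by $\mathcal M_L^\varphi(\mathbf x)$.

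Thus $\mathcal M_L^\varphi(\mathbf x)$ contains every law that feedback $\varphi$ can produce on $L$ consecutive observations.

### 3.1 Identification when $n\ge 2k$

**Theorem 3.1.** Let $n\ge2k$ and $B\ge1$. There is $c=c(n,p,B)>0$ with the following property. Let $|\varphi|,|\psi|\le B$ and $\mathbf x\in\Omega^p$. Let each of $A_1,\dots,A_{p+1}\subset[-B,B]$ consist of at most $k$ points, at least $1/B$ apart. If $Q$ is any mixture of the laws $P_a^\psi(\cdot\mid\mathbf x)$ with $a\in A_1\times\dots\times A_{p+1}$, then
$$\|Q-M\|_1\ge c\,|\psi-\varphi|\qquad\text{for every }M\in\mathcal M^\varphi_{p+1}(\mathbf x).$$

The proof is given in Section 9.1. Only the true input is restricted to $k$ levels. The competing explanation may use any input.

### 3.2 Failure of identification when $n<2k$

**Theorem 3.2.** Let $n<2k$, and let the inputs be i.i.d. from a law on $\mathbb R$ with at least $k$ support points. There is $\varepsilon>0$ such that the following holds for every $T$ and $\mathbf x$. If the feedback at time $t$ is $\psi_t$, with $|\psi_t|\le\varepsilon$ for all $t$, then the law of $(X_1,\dots,X_T)$ started from $\mathbf x$ belongs to $\mathcal M_T^0(\mathbf x)$.

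The proof is given in Section 9.2. Since $\varepsilon$ does not depend on $T$, a model without feedback reproduces the law exactly, however long the series is.

## 4 Sequential change-point detection for the feedback

Let $\Phi\subset\mathbb R^p$ be a known compact set. The first $m$ observations form the training sample. We test

$H_0$: model (1) holds at all times with an unknown $\varphi_0\in\Phi$ and an arbitrary environment,

against

$H_a$: for some $\nu\ge m$, the feedback is $\varphi_0\in\Phi$ for $t\le\nu$ and $\varphi_1\ne\varphi_0$ for $t>\nu$.

Fix $N>0$. A stopping rule has *level* $\alpha$ if it stops by time $m+Nm$ with probability at most $\alpha$ under every law in $H_0$.

A one-step martingale, such as the score process, cannot serve here. A statistic that is a supermartingale at each step for every input remains one under any feedback, because feedback only selects the next binomial law. The same obstruction appears in [21]. We therefore use blocks
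$$\mathcal B_u^L=(\mathbf X_u,\ W_{u+1},\dots,W_{u+L},\ X_{u+1},\dots,X_{u+L}).$$
For a continuous function $G$ on $\Omega^p\times\mathcal W^L\times\Omega^L$, define
$$G^\varphi(\mathbf x,w,y)=G(\mathbf x,w,y)-\log\max_{s\in\overline{\mathbb R}^L}\sum_{y'}P_s^\varphi(y'\mid\mathbf x)\,e^{G(\mathbf x,w,y')}.\tag{2}$$
Since $|\partial_z\log b(y;z)|\le n$, we have
$$\|G^\varphi-\tilde G^{\tilde\varphi}\|_\infty\le2\|G-\tilde G\|_\infty+Lpn^2|\varphi-\tilde\varphi|.\tag{3}$$

Fix a sequence $G_1,G_2,\dots$ of such functions, with block lengths $L_1,L_2,\dots$, that is uniformly dense for each block length. Fix weights $\rho_j=1/\log_2(j+1)-1/\log_2(j+2)$ for $j\ge1$. They sum to one, and $\log(1/\rho_j)\sim\log j$. Put
$$S_j^\varphi(u,r)=\sum_{i=0}^{r-1}G_j^\varphi\big(\mathcal B^{L_j}_{u+iL_j}\big).$$
The value $\varphi$ is *rejected by time $t$* if
$$S_j^\varphi(u,r)>\log\frac1{\alpha\rho_j\rho_{u+1}}\tag{4}$$
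for some $j\le t$, $u\ge0$ and $r\ge1$ with $u+rL_j\le t$. The alarm time is
$$\tau=\inf\{t>m:\ \text{every }\varphi\in\Phi\text{ is rejected by time }t\}.$$

At each time finitely many continuous functions are involved, so $\tau$ is a stopping time. It does not depend on $k$, on the levels, or on the true parameters. We use it to establish what is attainable and make no claim about its computational cost.

## 5 Results under the null hypothesis

No regularity condition and no asymptotic approximation is needed for the level.

**Theorem 5.1.** Under $H_0$, $P(\tau<\infty)\le\alpha$ for every $n$, every $m$ and every environment.

The proof is given in Section 9.3.

## 6 Power analysis of the hypothesis test

Throughout this section $m\to\infty$ and $\ell_m=\log(m/\alpha)$.

**Assumption 1.** The vectors $\varphi_0\ne\varphi_1$ are fixed, and $m\le\nu\le m+Nm$. The level may depend on $m$, with $\log(1/\alpha)=o(m)$.

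**Assumption 2.** There are fixed unknown vectors $\gamma_0,\gamma_1$ and sets $A^0,A^1\subset\mathbb R$, each of at most $k$ points, such that

(a) $s_t-\gamma_0^TW_t\in A^0$ for $t\le m$;

(b) $s_t-\gamma_1^TW_t\in A^1$ for $t>\nu$.

Nothing is assumed about the order in which the levels are visited, the behavior of the covariates, or the input between $m$ and $\nu$. Choose $B\ge1$ to bound the norms of $\varphi_1$ and of the points of $\Phi$, and all $|a+\gamma_i^Tw|$ with $a\in A^i$ and $w\in\mathcal W$. Enlarge it so that the points of each $A^i$ are at least $1/B$ apart.

**Theorem 6.1.**

(a) Let $n\ge2k$. Under Assumptions 1 and 2, there is $C=C(n,p,B)$ such that
$$P\Big(\tau\le\nu+\frac{C\,\ell_m}{|\varphi_1-\varphi_0|^2}\Big)\to1,$$
uniformly in $\nu$ and in the environment.

(b) Let $n<2k$ and $\varphi_0=0\in\Phi$. Fix the initial state and the covariates, and let the inputs be i.i.d. uniform on any set of $k$ points. There is $\varepsilon>0$ such that, for $|\varphi_1|\le\varepsilon$ and all $m,N,\nu$, every rule of level $\alpha$ stops by time $m+Nm$ with probability at most $\alpha$.

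The proof is given in Section 9.4. To identify the constant in the delay, we specify the process after the change.

**Assumption 3.** For $t>\nu$, $s_t=\gamma_1^TW_t+U_t$. Here $\{W_t\}_{t>\nu}$ and the real-valued $\{U_t\}_{t>\nu}$ are i.i.d. sequences with fixed laws, independent of each other and of the earlier environment.

A constant $U_t$ gives the model of [1]. Under Assumption 3, $\mathbf X_t$ is an irreducible aperiodic finite Markov chain after the change. Let $Q_L(y\mid\mathbf x,w)$ be the law of the next $L$ counts given the state and the next $L$ covariates. It is positive and continuous in $w$. Let $\mathbb E$ denote expectation for the stationary version of this process, and let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Definition 2.** The *detection rate* is $D=\sup_L D_L/L$, where
$$D_L=\mathbb E\min_{M\in\mathcal M_L^{\varphi_0}(\mathbf X_0)}\mathrm{KL}\big(Q_L(\cdot\mid\mathbf X_0,W_1,\dots,W_L)\,\|\,M\big).$$
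An *e-function of length $L$* is a positive continuous function $e$ such that $\sum_yP^{\varphi_0}_s(y\mid\mathbf x)e(\mathbf x,w,y)\le1$ for all $s,\mathbf x,w$.

**Lemma 6.1.**

(a) Every e-function of length $L$ satisfies $\mathbb E\log e(\mathcal B_0^L)\le D_L$. Some e-function $e_L$ attains equality.

(b) For every probability measure $\mu$ on $\overline{\mathbb R}^L$,
$$D\le L^{-1}\,\mathbb E\,\mathrm{KL}\big(Q_L(\cdot\mid\mathbf X_0,W_1,\dots,W_L)\,\|\,M_\mu^{\varphi_0}(\cdot\mid\mathbf X_0)\big).$$

**Theorem 6.2.** Let $n\ge2k$, let Assumptions 1, 2(a) and 3 hold, and suppose $D>0$. Fix $\varepsilon\in(0,1)$.

(a) $P\big(\tau\le\nu+(1+\varepsilon)\ell_m/D\big)\to1$, uniformly in $\nu$ and in the environment up to $\nu$.

(b) Let $\tau'$ be any sequence of rules of level $\alpha$, possibly built with knowledge of all parameters. There are change points $\nu$ and environments between $m$ and $\nu$ such that $\nu+(1-\varepsilon)\ell_m/D\le m+Nm$ for large $m$, and
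$$P\big(\nu<\tau'\le\nu+(1-\varepsilon)\ell_m/D\big)\to0.$$

The proofs are given in Sections 9.5 and 9.6.

If $U_t$ takes at most $n/2$ values, Theorem 3.1 and Pinsker's inequality show that $D>0$. If the input is constant, Lemma 6.1(b) with $\mu$ concentrated at that input gives $D\le n^3p^2|\varphi_1-\varphi_0|^2/8$. Hence the order of the delay in Theorem 6.1(a) cannot be improved.

## 7 The cost of the hidden input

In this section there are no covariates. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\,d\omega$ and $x^\pm=\max(\pm x,0)$.

### 7.1 Weak feedback

Fix $q\in(0,1)$ and $\psi\in\mathbb R^p\setminus\{0\}$. Let $\varphi_0=0$, and let the log-odds after the change be
$$\sigma^{-1}(q)+\varepsilon\sum_{j=1}^p\psi_j(X_{t-j}-nq).$$
Denote the detection rate by $D(\varepsilon)$. Let $I(\varepsilon)$ be the Kullback–Leibler rate of this process from i.i.d. $\mathrm{Bin}(n,q)$ counts. It governs the delay when the laws before and after the change are completely known [7].

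**Theorem 7.1.** Let $n\ge2$ and $g(\omega)=2\sum_j\psi_j\cos j\omega$. Let $\kappa>0$ be the unique solution of $(n-1)\kappa=\langle(g+\kappa)^-\rangle$. Then
$$\lim_{\varepsilon\downarrow0}\frac{D(\varepsilon)}{I(\varepsilon)}=\frac{\langle -g\,(g+\kappa)^-\rangle}{\langle g^2\rangle}.$$
For $p=1$ the limit equals
$$\frac{u-\sin u\cos u}{\pi},\qquad\text{where }u\in(0,\pi/2)\text{ solves }\tan u-u=(n-1)\pi.$$

The proof is given in Section 9.7. The limit does not depend on $q$. Table 1 lists its values. For $n=1$, infinite inputs produce every binary path, so $D=0$.

| $n$ | 1 | 2 | 3 | 4 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Efficiency | 0 | 0.363 | 0.418 | 0.442 | 0.463 | 0.479 | 1/2 |
| Factor in the delay | $\infty$ | 2.76 | 2.39 | 2.26 | 2.16 | 2.09 | 2 |

*Table 1: The cost of allowing an arbitrary input, for weak first-order feedback.*

### 7.2 Large groups

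Fix $a\in\mathbb R$, $\varsigma\ge0$, and $J_0,J_1\in\mathbb R^p$ with $\|J_0\|_1,\|J_1\|_1<4$. Let $q$ be the unique solution of $q=\sigma(a+q\sum_jJ_{1,j})$, and put $v=q(1-q)$. Take $\varphi_i=J_i/n$. After the change let $s_t=a+\zeta_t/\sqrt{nv}$, with $\zeta_t$ i.i.d. $N(0,\varsigma^2)$. Define
$$f(\omega)=(1+\varsigma^2)\,\frac{\big|1-v\sum_jJ_{0,j}e^{ij\omega}\big|^2}{\big|1-v\sum_jJ_{1,j}e^{ij\omega}\big|^2}.$$

**Theorem 7.2.** As $n\to\infty$,
$$D\to\frac1{4\pi}\int_{\{\omega\in[-\pi,\pi]:\,f(\omega)<1\}}\big(f(\omega)-1-\log f(\omega)\big)\,d\omega.$$

The proof is given in Section 9.8. The function $f$ is the limiting spectrum of the residuals computed with the old feedback, measured in units of the binomial noise. An input can raise this spectrum but cannot lower it, so only frequencies with $f<1$ carry evidence.

If $\varsigma=0$, then $\langle\log f\rangle=0$, and such frequencies exist whenever $J_1\ne J_0$. If $p=1$ and $J_0=0$, the limit is positive exactly when $1+\varsigma^2<(1+v|J_1|)^2$.

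## 8 Application to monitoring the onset of contagion

Liu and Andrews [1] support the autoregressive term in their mortality example by a test against i.i.d. binomial counts. A moving baseline would also make that test reject. The following statistic is protected against this and needs no estimation. For $\psi>0$ put
$$E_\psi(x,y)=\frac{e^{\psi xy}}{c_\psi(x+y)},\qquad c_\psi(S)=\binom{2n}{S}^{-1}\sum_i\binom ni\binom n{S-i}e^{\psi i(S-i)}.$$

**Proposition 8.1.** If $X$ and $Y$ are independent binomial counts with total $n$ and arbitrary success probabilities, then $E_\psi(X,Y)$ has mean at most one. If $n\ge2$ and $\{X_t\}$ is a stationary Binomial AR(1) process with feedback $\psi$ and any constant real input, then $\log E_\psi(X_1,X_2)$ has positive mean.

The proof is given in Section 9.9. To monitor, multiply $E_\psi$ over consecutive disjoint pairs starting after time $u$. Raise an alarm when, for some $u$, the product exceeds $1/(\alpha\rho_{u+1})$. The proof of Theorem 5.1 shows that this rule has level $\alpha$ for $\Phi=\{0\}$. We do not claim that it attains the rate $D$.

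## 9 Appendix

### 9.1 Proof of Theorem 3.1

Write $M=M_\mu^\varphi$, $\eta=\|Q-M\|_1$ and $\Delta=\varphi-\psi$. Constants, including those in $O(\cdot)$, depend only on $n,p,B$. We use two facts.

- Every polynomial of degree at most $n$ in $\sigma(z)$ equals $\sum_xh(x)b(x;z)$ for some $h$, and bounded coefficients give a bounded $h$. This is the expansion in the Bernstein basis.
- A bounded statistic with mean zero under $Q$ has mean $O(\eta)$ under $M$.

For a path $y=(y_1,\dots,y_{t-1})$, put $u_t(y)=s_t+\Delta^T\mathbf y_{t-1}$. After this path, the log-odds are $u_t(y)+\psi^T\mathbf y_{t-1}$ under $P_s^\varphi$, and $a_t+\psi^T\mathbf y_{t-1}$ under $P_a^\psi$. Let $d_t(u)=\min\{1,\operatorname{dist}(u,A_t)\}$, with $d_t(\pm\infty)=1$.

*Step 1.* We show that, for every $t\le p+1$ and every path $y$,
$$\int d_t(u_t(y))^2\,d\mu=O(\eta).\tag{5}$$
Consider
$$R(u)=\prod_{a\in A_t}\big(\sigma(u+\psi^T\mathbf y_{t-1})-\sigma(a+\psi^T\mathbf y_{t-1})\big)^2.$$
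Its degree in $\sigma(u+\psi^T\mathbf y_{t-1})$ is at most $2k\le n$, so it is represented by a bounded $h$. Each factor is at least a positive constant times $\min\{1,|u-a|\}^2$. All levels but the nearest have $|u-a|\ge1/(2B)$. Hence $d_t(u)^2=O(R(u))$.

The statistic $\mathbf 1\{(X_1,\dots,X_{t-1})=y\}\,h(X_t)$ has mean zero under $Q$. Therefore
$$\int P_s^\varphi(y\mid\mathbf x)\,d_t(u_t(y))^2\,d\mu=O(\eta).$$
For $t=1$ this is (5). For $t>1$, consider the set of $s$ on which $d_r(u_r(y_1,\dots,y_{r-1}))<1$ for all $r<t$. There the log-odds along $y$ are bounded, so $P_s^\varphi(y\mid\mathbf x)$ is bounded below. The complement has $\mu$-measure $O(\eta)$ by induction. This proves (5).

*Step 2.* We show that
$$|\Delta|^2=O(\eta).\tag{6}$$
Fix $j\le p$, and let $u^*=u_{j+1}(0,\dots,0)$. For $x\in\Omega$ we have $u_{j+1}(x,0,\dots,0)=u^*+\Delta_jx$. There are $n+1>k$ values of $x$. Either one of these points is at distance at least one from $A_{j+1}$, or two of them share a nearest level. In both cases
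$$\min\{1,|\Delta_j|\}\le\sum_{x\in\Omega}d_{j+1}(u^*+\Delta_jx).$$
Square, integrate, and use (5) and $|\Delta|\le2B$. This gives (6).

*Step 3.* We show by induction on $j$ that $\Delta_j=O(\eta)$. Assume this for all lags smaller than $j$.

For each $t$ and $y$, Hermite interpolation gives a polynomial of degree at most $2k-1$ in $\sigma(u+\psi^T\mathbf y_{t-1})$ which, as a function $H_{t,y}(u)$, satisfies
$$H_{t,y}(a)=0,\qquad H_{t,y}'(a)=1\qquad(a\in A_t).$$
The nodes are separated and bounded away from $0$ and $1$. So the coefficients, the function $H_{t,y}$ and its first two derivatives are bounded. Let $h_{t,y}$ represent $H_{t,y}$, and omit $y$ when $t=1$. The bounded statistic
$$F=h_1(X_1)\,h_{j+1,(X_1,\dots,X_j)}(X_{j+1})$$
has mean zero under every $P_a^\psi$, and hence under $Q$.

Now fix $s$. Abbreviate $d=d_1(u_1)$ and $d^*=d_{j+1}(u^*)$. If $d^*<1$, let $\delta$ be $u^*$ minus a nearest level of $A_{j+1}$. Otherwise let $\delta=0$. We have
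$$u_{j+1}(y)=u^*+\Delta_jy_1+\sum_{i<j}\Delta_iy_{j+1-i}.$$
Taylor's formula, (6) and the induction hypothesis give
$$H_{j+1,y}(u_{j+1}(y))=\delta+\Delta_jy_1+O(\eta+d^{*2}).$$
Since $\partial_zb(x;z)=(x-n\sigma(z))b(x;z)$, under $P_s^\varphi$ we also have
$$E\,h_1(X_1)=H_1(u_1)=O(d),$$
$$E\,X_1h_1(X_1)=H_1'(u_1)+n\sigma(u_1+\psi^T\mathbf x)H_1(u_1)=1+O(d).$$
When $d^*=1$ or $d=1$, including the case of infinite inputs, the corresponding estimates hold by boundedness.

Combining these estimates with $|\delta|\le d^*$ and (6), the mean of $F$ under $P_s^\varphi$ is
$$\Delta_j+O\big(dd^*+d|\Delta|+\eta+d^{*2}\big)=\Delta_j+O(\eta+d^2+d^{*2}).$$
By (5), its mean under $M$ is $\Delta_j+O(\eta)$. That mean is also $O(\eta)$, so $\Delta_j=O(\eta)$. ∎

### 9.2 Proof of Theorem 3.2

Let $\Lambda$ be the law of the input, and put $\bar b(y)=\int b(y;u)\Lambda(du)$. Let $\mathcal K\subset\mathbb R^{n+1}$ be the convex cone generated by the vectors $b(\cdot;u)$, $u\in\mathbb R$.

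The vector $\bar b$ lies in the interior of $\mathcal K$. Otherwise a supporting hyperplane would give $h\ne0$ such that $\sum_yh(y)b(y;u)$ is nonnegative and has $\Lambda$-integral zero. This is a nonzero polynomial of degree at most $n$ in $\sigma(u)$. It would have at least $k$ zeros in $(0,1)$, each of multiplicity at least two, contradicting $n<2k$.

We can therefore fix $\theta\in(0,1)$ such that $\bar bF\in\mathcal K$ whenever $F$ is a product of at most $p+1$ functions from $\Omega$ to $[1-\theta,1+\theta]$.

Call a function of $z\in\Omega^{p+1}$ *elementary* if it has the form $\prod_{i=0}^pf_i(z_i)$ with $|f_i-1|\le\theta$. Fix $z^*\in\Omega^{p+1}$. Let the signs $\xi_0,\dots,\xi_p$ be uniform subject to a prescribed product $\pm1$. The product over any nonempty proper subset of them has mean zero, so
$$E\prod_{i=0}^p\big(1+\theta\xi_i\mathbf 1\{z_i=z_i^*\}\big)=1\pm\theta^{p+1}\mathbf 1\{z=z^*\}.$$
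It follows that $1+r$ is a convex combination of elementary functions whenever $\|r\|_1\le\theta^{p+1}$.

The transition probability at time $t$ can be written as
$$\int b(y_t;u+\psi_t^T\mathbf y_{t-1})\Lambda(du)=\bar b(y_t)\big(1+r_t(y_t,\dots,y_{t-p})\big),$$
with $|\log(1+r_t)|\le pn^2\varepsilon$. Choose $\varepsilon$ so small that $\|r_t\|_1\le\theta^{p+1}$.

Multiply over $t\le T$ and expand each $1+r_t$ into elementary functions. Each $y_t$ occurs in at most $p+1$ of them, and factors evaluated at the initial state are positive constants. The joint law is thus a nonnegative combination of products $\prod_t\bar b(y_t)F_t(y_t)$ with every $\bar bF_t\in\mathcal K$. Hence it is a nonnegative combination of the laws $P_s^0$. The coefficients sum to one because the total mass is one. ∎

### 9.3 Proof of Theorem 5.1

Condition on $\mathcal E$, and fix $j$ and $u$. By (2), $\exp S_j^{\varphi_0}(u,r)$ is a nonnegative supermartingale in $r$ with initial value one. By Ville's inequality, (4) holds at $\varphi_0$ for some $r$ with probability at most $\alpha\rho_j\rho_{u+1}$. These bounds sum to $\alpha$, and an alarm requires the rejection of $\varphi_0$. ∎

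### 9.4 Proof of Theorem 6.1

Part (b) follows from Theorem 3.2 with $T=m+Nm$: the law of the data up to that time is also a law under $H_0$. For part (a) we use the following claim, in which $c$ is the constant of Theorem 3.1.

*Claim.* Let $i\in\{0,1\}$ and $\varrho>0$. Let $K\subset\Phi$ be compact, with $|\varphi-\varphi_i|\ge\varrho$ on $K$. There is a finite set $\mathcal J$ of indices, all with $L_j=p+1$, such that the following holds. If the feedback is $\varphi_i$ and $s_t-\gamma_i^TW_t\in A^i$ on the $r$ blocks after time $u$, then
$$P\Big(\min_{\varphi\in K}\max_{j\in\mathcal J}S_j^\varphi(u,r)\ge c^2\varrho^2r/16\Big)\to1\qquad(r\to\infty),\tag{7}$$
uniformly in $u$ and in the environment.

To prove it, fix $\varphi\in K$. For each $(\mathbf x,w)$ let $\mathcal Q(\mathbf x,w)$ be the convex hull of the finitely many possible block laws. For a function $F$ on $\Omega^{p+1}$, define its gap as
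$$\min_{Q\in\mathcal Q(\mathbf x,w)}E_QF-\max_{M\in\mathcal M_{p+1}^\varphi(\mathbf x)}E_MF.$$
By Theorem 3.1 and the minimax theorem, some $F$ with $|F|\le1$ has gap at least $c\varrho$. The gap is continuous in $w$ and concave in $F$. A finite partition of unity in $w$ therefore gives a continuous $F(\mathbf x,w,y)$, bounded by one, whose gap is everywhere at least $\theta=c\varrho/2$.

Take $G=\theta F$. Hoeffding's lemma gives $\log E_Me^{\theta F}\le\theta E_MF+\theta^2/2$. Hence
$$E_QG^\varphi\ge\theta^2/2=c^2\varrho^2/8\qquad\text{for all }Q\in\mathcal Q(\mathbf x,w).$$
Given $\mathcal E$, the terms $G^\varphi$ on successive blocks are bounded and have conditional means at least $c^2\varrho^2/8$. By Azuma's inequality, their average exceeds $c^2\varrho^2/10$ with probability tending to one, uniformly.

By (3), the average still exceeds $c^2\varrho^2/16$ when $G$ is replaced by a close enough $G_j$ and $\varphi$ by any point of a small neighborhood. Finitely many such neighborhoods cover $K$. This proves (7).

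Now put $\varrho=|\varphi_1-\varphi_0|/2$. Apply the claim with $i=0$, $u=0$ and $r=\lfloor m/(p+1)\rfloor$. The relevant thresholds in (4) are $o(m)$. So, with probability tending to one, every $\varphi\in\Phi$ with $|\varphi-\varphi_0|\ge\varrho$ is rejected by time $m$.

The remaining values satisfy $|\varphi-\varphi_1|\ge\varrho$. Apply the claim with $i=1$ and $u=\nu$. The thresholds are now $(1+o(1))\ell_m$, uniformly in $\nu$. Hence $r=\lceil32\ell_m/(c^2\varrho^2)\rceil$ blocks suffice to reject these values. ∎

### 9.5 Proof of Lemma 6.1

(a) For fixed $(\mathbf x,w)$, the map $M\mapsto\mathrm{KL}(Q_L\|M)$ is strictly convex where it is finite, and it tends to infinity at the boundary of the simplex. It therefore has a unique minimizer $M_L(\cdot\mid\mathbf x,w)$ in $\mathcal M_L^{\varphi_0}(\mathbf x)$. Since $Q_L$ is bounded below, so is $M_L$. Compactness and uniqueness then make $M_L$ continuous in $w$.

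Differentiating along the segment from $M_L$ to $P_s^{\varphi_0}$ gives $\sum_yP_s^{\varphi_0}Q_L/M_L\le1$. So $e_L=Q_L/M_L$ is an e-function, and $\mathbb E\log e_L=D_L$. For any other e-function, Jensen's inequality gives
$$\sum_yQ_L\log(e/e_L)\le\log\sum_yeM_L\le0.$$

(b) Fix $L'$. The product of $e_{L'}$ over $L$ consecutive blocks is an e-function of length $LL'$. By (a) and stationarity, $LD_{L'}\le D_{LL'}$.

Next draw inputs independently from $\mu$ on $L'$ consecutive blocks of length $L$. The resulting mixture factorizes over the blocks, as does $Q_{LL'}$. The chain rule gives $D_{LL'}\le L'\,\mathbb E\,\mathrm{KL}(Q_L\|M_\mu^{\varphi_0})$. Combine the two bounds and take the supremum over $L'$. ∎

### 9.6 Proof of Theorem 6.2

After the change, averages over consecutive blocks obey the ergodic theorem from each of the finitely many starting states.

(a) Choose $D'<D$ with $(1+\varepsilon)D'>D$, and then $L$ with $D_L>LD'$. Take $G_j$ close to $\log e_L$. By (3), we can arrange that
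$$\mathbb E\,G_j^{\varphi_0}-Lpn^2\varrho>LD'$$
for some $\varrho>0$. By (7), with probability tending to one, the training sample rejects every $\varphi$ with $|\varphi-\varphi_0|\ge\varrho$.

Let $r=\lfloor(1+\varepsilon)\ell_m/(DL)\rfloor$. With probability tending to one, $S_j^\varphi(\nu,r)\ge rLD'$ for all remaining $\varphi$. For large $m$ this exceeds the threshold, which is $(1+o(1))\ell_m$.

(b) Choose $L$ so large that
$$(1-\varepsilon)\Big(1+\frac{p\log(n+1)}{LD}\Big)<1-\frac\varepsilon2.\tag{8}$$
Choose mixing measures $\mu_{\mathbf x,w}$ for $M_L(\cdot\mid\mathbf x,w)$, measurably in $w$. This is possible because a continuous surjection between compact metric spaces has a Borel right inverse. An exogenous input may not depend on the current state, so we average over it:
$$\bar\mu_w=(n+1)^{-p}\sum_{\mathbf x}\mu_{\mathbf x,w}.$$
The corresponding block law satisfies $\bar M\ge(n+1)^{-p}M_L$.

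Define a null law $P_0$ as follows. The feedback is always $\varphi_0$, and the training environment is the given one. After time $m$, the covariates are i.i.d. as in Assumption 3. Given them, the inputs on successive blocks are drawn independently from $\bar\mu_w$.

Put $d=L\lceil(1-\varepsilon)\ell_m/(DL)\rceil$, which is $o(m)$. Among the $\lfloor Nm/d\rfloor$ consecutive windows of length $d$ after $m$, some window $(\nu,\nu+d]$ satisfies
$$P_0(\nu<\tau'\le\nu+d)\le\alpha/\lfloor Nm/d\rfloor=O(\ell_me^{-\ell_m}).$$

Let $P_1$ agree with $P_0$ up to $\nu$ and follow the post-change model afterwards. On the data up to $\nu+d$, the log-likelihood ratio of $P_1$ to $P_0$ is at most the sum of $\log e_L+p\log(n+1)$ over the $d/L$ blocks of the window. By (8) and $D_L\le LD$, it is at most $(1-\varepsilon/2)\ell_m$ with $P_1$-probability tending to one. Therefore
$$P_1(\nu<\tau'\le\nu+d)\le e^{(1-\varepsilon/2)\ell_m}\,O(\ell_me^{-\ell_m})+o(1)\to0.\qquad∎$$

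### 9.7 Proof of Theorem 7.1

The function $\kappa\mapsto\langle(g+\kappa)^-\rangle$ is continuous, nonincreasing and positive at zero. So $\kappa$ exists and is unique.

Let $v=q(1-q)$ and $Y_t=(X_t-nq)/\sqrt{nv}$. After rescaling $\varepsilon$, the log-odds are $\sigma^{-1}(q)+\varepsilon\sum_j\psi_jY_{t-j}/\sqrt{nv}$. Let $P$ be the i.i.d. $\mathrm{Bin}(n,q)$ law. The stationary law of the state converges to its law under $P$, so
$$I(\varepsilon)/\varepsilon^2\to\tfrac12\sum_j\psi_j^2=\tfrac14\langle g^2\rangle.\tag{9}$$

*Quadratic statistics.* Write $X_t$ as a sum of $n$ Bernoulli variables. Let $Z_{t,i}$ be these variables centered by $q$ and divided by $\sqrt v$. Then $Y_t=n^{-1/2}\sum_iZ_{t,i}$. The statistic
$$H_t=\frac1{n-1}\sum_{i\ne i'}Z_{t,i}Z_{t,i'}$$
is a function of $X_t$.

If the success probability is $q+\delta_t\sqrt{v/n}$, then $EY_t=\delta_t$ and $EH_t=\delta_t^2$. The likelihood ratio of this law to $\mathrm{Bin}(n,q)$ is
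$$\prod_i\Big(1+\frac{\delta_tZ_{t,i}}{\sqrt n}\Big)=1+\delta_tY_t+\frac{n-1}{2n}\delta_t^2H_t+O(|\delta_t|^3).\tag{10}$$

For a symmetric $L\times L$ matrix $\Gamma$, put
$$T(\Gamma)=\sum_{t<t'}\Gamma_{tt'}Y_tY_{t'}+\tfrac12\sum_t\Gamma_{tt}H_t.$$
Under any $P_s^0$ its mean is exactly $\frac12\delta^T\Gamma\delta$.

Under $P$, the variables $Y_t$, $H_t$ and $Y_tY_{t'}$ with $t<t'$ are centered and mutually orthogonal, and $E_PH_t^2=2n/(n-1)$. Let $\Gamma_1,\Gamma_2$ be Toeplitz matrices with bounded even symbols $f_1,f_2$. Parseval's identity gives
$$\lim_{L\to\infty}\frac1LE_P\,T(\Gamma_1)T(\Gamma_2)=\frac12\langle f_1f_2\rangle+\frac{\langle f_1\rangle\langle f_2\rangle}{2(n-1)}.\tag{11}$$

Put $g_\pm=(g+\kappa)^\pm$. Let $\Gamma,\Gamma_+,\Gamma_-$ be the Toeplitz matrices with symbols $g,g_+,g_-$. Then $\Gamma_\pm$ are positive semidefinite, and
$$\Gamma+\kappa I=\Gamma_+-\Gamma_-,\qquad\langle g_-\rangle=(n-1)\kappa,\qquad\langle g_+\rangle=n\kappa.$$
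Let $V=-\langle gg_-\rangle=\langle g_-^2\rangle+\kappa\langle g_-\rangle$. By (11),
$$L^{-1}E_PT(\Gamma_-)^2\to V/2,\qquad L^{-1}E_PT(\Gamma_-)T(\Gamma)\to-V/2.\tag{12}$$

For fixed $L$, expanding the likelihood gives
$$Q_L(\cdot\mid\mathbf x)/P=1+\varepsilon\big(T(\Gamma)+R_{\mathbf x}\big)+O(\varepsilon^2).\tag{13}$$
Here $R_{\mathbf x}$ collects the terms involving the initial state. It is a linear combination of $Y_1,\dots,Y_p$ with coefficients bounded independently of $L$. In particular, it is orthogonal to every $T(\cdot)$.

*Lower bound.* For small $\varepsilon$, the function $1-\varepsilon T(\Gamma_-)$ is positive. It is an e-function because $\Gamma_-$ is positive semidefinite. By (13), its expected logarithm is
$$\varepsilon^2\Big(-E_PT(\Gamma_-)T(\Gamma)-\tfrac12E_PT(\Gamma_-)^2\Big)+O(\varepsilon^3).$$
Apply Lemma 6.1(a), and let $\varepsilon\downarrow0$ and then $L\to\infty$. By (12), $\liminf D(\varepsilon)/\varepsilon^2\ge V/4$.

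*Upper bound.* Let $\mu$ be the input law given by $\delta=\sqrt\varepsilon\,\Gamma_+^{1/2}\xi$, where $\xi$ has i.i.d. uniform signs as coordinates. The diagonal entries of $\Gamma_+$ equal $n\kappa$. So (10) gives
$$M_\mu^0/P=1+\varepsilon T(\Gamma_+-\kappa I)+O(\varepsilon^{3/2}).$$
The first-order term in (13) exceeds this one by $\varepsilon(R_{\mathbf x}-T(\Gamma_-))$. Hence
$$\mathrm{KL}(Q_L\|M_\mu^0)=\tfrac12\varepsilon^2\big(E_PT(\Gamma_-)^2+E_PR_{\mathbf x}^2\big)+o(\varepsilon^2).$$
Lemma 6.1(b) and (12) give $\limsup D(\varepsilon)/\varepsilon^2\le V/4$. Together with (9), the ratio tends to $V/\langle g^2\rangle$.

*The case $p=1$.* The ratio is unchanged by rescaling $g$ or shifting $\omega$ by $\pi$, so take $g=-2\cos\omega$. Then $\kappa=2\cos u$ for some $u\in(0,\pi/2)$, and $g_-=2(\cos\omega-\cos u)^+$. Integration gives
$$\langle g_-\rangle=\tfrac2\pi(\sin u-u\cos u),\qquad V=\tfrac2\pi(u-\sin u\cos u),\qquad\langle g^2\rangle=2.$$
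The equation for $\kappa$ becomes $\tan u-u=(n-1)\pi$. ∎

### 9.8 Proof of Theorem 7.2

Put $Y_t=(X_t-nq)/\sqrt{nv}$, and define $\mathbf Y_t$ from it in the same way as $\mathbf X_t$. Let $\lambda_i=vJ_i$, so that $\|\lambda_i\|_1<1$. Write the log-odds as $\sigma^{-1}(q)+z_t/\sqrt{nv}$. After the change,
$$z_t=\zeta_t+\lambda_1^T\mathbf Y_{t-1}.$$
Under the null hypothesis,
$$z_t=\xi_t+\lambda_0^T\mathbf Y_{t-1},$$
where $\xi_t\in\overline{\mathbb R}$ is an affine reparametrization of $s_t$.

If $z_t\to z\in\mathbb R$, the conditional law of $Y_t$ tends to $N(z,1)$ by the central limit theorem. If $|z_t|\to\infty$, then $|Y_t|\to\infty$ in probability, by stochastic monotonicity.

*The Gaussian limit.* The function $\sigma$ is $1/4$-Lipschitz, and a binomial count has fourth central moment $O(n^2)$. In the stationary post-change process, therefore,
$$\|X_t-nq\|_{L^4}\le O(\sqrt n)+\tfrac14\|J_1\|_1\,\|X_t-nq\|_{L^4}.$$
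So $\mathbb EY_t^4$ is bounded in $n$. It suffices to prove the theorem along subsequences on which $\mathbf Y_0$ converges in law.

Fix $L>p$. Then $Y=(Y_{1-p},\dots,Y_L)$ converges in law to a solution of $Y_t=\lambda_1^T\mathbf Y_{t-1}+\epsilon_t$. The $\epsilon_t$ are i.i.d. $N(0,1+\varsigma^2)$ and independent of $\mathbf Y_0$.

Let $R=(Y_t-\lambda_0^T\mathbf Y_{t-1})_{t=1}^L$. Let $\mathsf S$ be the $L\times L$ lower shift matrix, and put $\Theta_i=I-\sum_j\lambda_{i,j}\mathsf S^j$ and $K=\Theta_0\Theta_1^{-1}$. The norms of $\Theta_i$ and $\Theta_i^{-1}$ are bounded uniformly in $L$. In the limit, given $\mathbf Y_0$,
$$R\sim N(\beta,\Sigma),\qquad\Sigma=(1+\varsigma^2)KK^T.$$
The mean $\beta$ is linear in $\mathbf Y_0$. Since $\mathbf Y_0$ enters only the first $p$ equations, $E\|\beta\|_2^2$ is bounded uniformly in $L$.

The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Replacing $\mathsf S$ by the cyclic shift changes $\Sigma$ by a matrix of rank at most $4p$, and makes the eigenvalues $f(2\pi i/L)$, $0\le i<L$. With $\Psi(x)=\frac12(x-1-\log x)\mathbf 1\{x<1\}$, it follows that
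$$L^{-1}\operatorname{tr}\Psi(\Sigma)\to\langle\Psi(f)\rangle\qquad(L\to\infty).\tag{14}$$
The right side is the limit claimed in the theorem.

*Upper bound.* Let $\mu$ be the input law given by $\xi\sim N(0,(\Sigma-I)^+)$, where the positive part is taken spectrally.

The one-step likelihood ratio to $\mathrm{Bin}(n,q)$ is $\exp(z_tY_t-\chi_n(z_t))$. By Taylor's formula, $0\le\chi_n(z)\le z^2/(8v)$, and $\chi_n(z)\to z^2/2$ locally uniformly. The densities of $Q_L$ and $M_\mu^{\varphi_0}$ relative to i.i.d. $\mathrm{Bin}(n,q)$ are Gaussian averages, over $\zeta$ and $\xi$ respectively, of products of these ratios.

By dominated convergence, both densities converge locally uniformly in $Y$ to their Gaussian counterparts. Their logarithms are bounded in absolute value by $C_L(1+\|Y\|_2^2)$. The upper bound uses the Gaussian moment generating function, and the lower bound uses Jensen's inequality.

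The fourth moment bound now gives uniform integrability. Given $\mathbf Y_0$, the map from $(Y_1,\dots,Y_L)$ to $R$ is a bijection. Therefore
$$\mathbb E\,\mathrm{KL}(Q_L\|M_\mu^{\varphi_0})\to E\,\mathrm{KL}\big(N(\beta,\Sigma)\,\|\,N(0,I+(\Sigma-I)^+)\big)=\operatorname{tr}\Psi(\Sigma)+O(1),$$
with $O(1)$ uniform in $L$. Lemma 6.1(b) and (14) give $\limsup D\le\langle\Psi(f)\rangle$.

*Lower bound.* Let $\Gamma=(\Sigma^{-1}-I)^+$ and
$$F(Y)=\det(I+\Gamma)^{1/2}\exp(-R^T\Gamma R/2).$$
Let $\phi(Y)\in[0,1]$ be continuous with compact support. We claim that
$$\limsup_{n\to\infty}\ \max_{\mathbf x,s}\ E_{P_s^{\varphi_0}(\cdot\mid\mathbf x)}[\phi F]\le1.\tag{15}$$
Take maximizers, and pass to a subsequence on which the standardized initial state and $\xi$ converge in the extended line. There are three cases.

- If the initial state diverges, then $\phi=0$ eventually.
- If it converges and $t$ is the first index at which $\xi_t$ diverges, then $Y_1,\dots,Y_{t-1}$ are tight and $|Y_t|\to\infty$ in probability. The expectation tends to zero.
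- If all limits are finite, then $R$ tends in law to $N(\xi,I)$. The mean of the bounded function $F$ tends to $\exp\big(-\frac12\xi^T\Gamma(I+\Gamma)^{-1}\xi\big)\le1$.

This proves (15). So for each $\delta>0$, the function $(\delta+\phi F)/(1+2\delta)$ is an e-function for large $n$. Its logarithm is bounded and continuous in $Y$. Apply Lemma 6.1(a), and let $n\to\infty$, then $\phi\uparrow1$, and then $\delta\downarrow0$. We obtain
$$\liminf_n D_L\ge E\log F=\operatorname{tr}\Psi(\Sigma)-\tfrac12E\,\beta^T\Gamma\beta=\operatorname{tr}\Psi(\Sigma)-O(1).$$
Since $D\ge D_L/L$, (14) completes the proof. ∎

### 9.9 Proof of Proposition 8.1

By continuity we may assume that the log-odds $s_1,s_2$ are finite. Put $\theta=(s_1-s_2)/2$. Given $X+Y=S$, the pair has the hypergeometric law tilted by $e^{\theta(X-Y)}$. Let $E_0$ denote expectation under the untilted law, which is symmetric in $X$ and $Y$. The conditional mean of $E_\psi$ is
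$$\frac{E_0\big[E_\psi\cosh(\theta(X-Y))\big]}{E_0\cosh(\theta(X-Y))}.$$
Since $XY=(S^2-(X-Y)^2)/4$, the function $E_\psi$ decreases in $|X-Y|$, while the hyperbolic cosine does not decrease. By Chebyshev's association inequality, the ratio is at most $E_0E_\psi=1$.

For the stationary process with input $a$, the law of $(X_1,X_2)$ is proportional to
$$\binom nx\binom ny e^{a(x+y)+\psi xy}.$$
Indeed, this law has equal marginals and the required conditional law of $y$ given $x$. Thus $E_\psi$ is the likelihood ratio of the conditional law given $X_1+X_2$ to the hypergeometric law. Its expected logarithm is an average of Kullback–Leibler divergences. For $n\ge2$ the divergence at $S=2$ is positive, because $xy$ then takes both values $0$ and $1$. ∎
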